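# Solitons and breathers in one-dimensional quadratic mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic mean field games with an attractive interaction $gm^\alpha$ are equivalent to a nonlinear Schrödinger equation in imaginary time, and are usually described by assuming that the players gather into a soliton. We ask whether a group that stays together has any other option. On the line and without external potential, the answer changes at $\alpha=2$. For $0<\alpha\le2$, every equilibrium defined for all times, with bounded height and width, is a soliton in uniform motion. For every $\alpha>2$ there are localized, time-periodic equilibria.

For $0<\alpha<2$ we also prove that every equilibrium of the long-horizon game forms a single soliton. This holds for any initial distribution with a finite first moment, provided the terminal cost is Lipschitz and nearly convex and the external force is weak on the scale of the horizon. For compactly supported data the approach is exponential, up to an error proportional to the external force. The proofs rest on a maximum principle which appears when the rank of a player is used as the space variable.

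## I. Introduction

Mean field games [1,2] describe Nash equilibria of large populations through a backward equation for a value function and a forward equation for a density. Ullmo, Swiecicki and Gobron [3] used the link between quadratic games and the nonlinear Schrödinger equation to propose a simple picture of the attractive regime. The players quickly form a soliton, which travels as a classical particle and spreads shortly before the end of the game. The picture comes from a Gaussian ansatz. In one dimension, the same ansatz has periodic orbits when $\alpha>2$, and these "breathing" modes are set aside in [3] on heuristic grounds.

This raises a question about the full equations: *must a group of players that stays together be a soliton?* The analogy with quantum mechanics suggests that it need not, since the cubic Schrödinger equation in real time has breathers [4]. Energy minimization does not decide the matter, because equilibria are only critical points of the action.

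Convergence to a stationary state, known as the turnpike property, is well understood for repulsive interactions [5], and for weakly attractive ones on the torus [6]. For stronger attraction, the closest results [7,8] are local: they concern equilibria that remain near a stationary state. Oscillating or periodic equilibria have been constructed on bounded domains [9,10] and in games without noise [11]. When $\alpha=1$ the equations coincide with those of the weak noise theory of the KPZ equation. For special boundary data, they have been solved by inverse scattering [12,13], and minimizers have been shown to approach the soliton [14].

The results below hold for all equilibria, whether or not they are minimizers or close to a soliton, and they do not use integrability. We split the density into two parts, which obey a forward and a backward diffusion equation in the mass coordinate. Their stationary form is a Lane–Emden equation with exponent $\alpha-1$, and the range $0<\alpha<2$ appears as the contraction condition $|\alpha-1|<1$. Mass coordinates are classical in fluid mechanics, and related variables have been used for one-dimensional games [15,16]. We have not found this splitting in the literature.

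Section II states the results, and Section III introduces the change of variables. Section IV treats equilibria defined for all times. Section V treats the finite-horizon game and compares the outcome with the Gaussian ansatz. Two technical points are left to the appendices.

## II. Quadratic mean field games on the line

### A. The model

In the notation of [3], the equations are

$$\partial_tu-\frac{u_x^2}{2\mu}+\frac{\sigma^2}{2}u_{xx}=U_0+gm^\alpha,\qquad \partial_tm-\frac1\mu(mu_x)_x-\frac{\sigma^2}2m_{xx}=0,\tag{2.1}$$

with $g,\alpha>0$, initial distribution $m_0$ and terminal cost $c_T$. We measure lengths in a unit $\eta$ and times in the unit $\tau=2\eta^2/\sigma^2$. The functions $\Phi=e^{-u/\mu\sigma^2}$ and $\Gamma=m/\Phi$ then solve

$$-\Phi_t=\Phi_{xx}+(f(m)+U)\Phi,\qquad \Gamma_t=\Gamma_{xx}+(f(m)+U)\Gamma,\tag{2.2}$$

where

$$f(m)=\kappa\frac{1+\alpha}{\alpha}m^\alpha,\qquad \kappa=\frac{2\alpha}{1+\alpha}\frac{g\eta^{2-\alpha}}{\mu\sigma^4},\qquad U(x)=\frac{2\eta^2}{\mu\sigma^4}U_0(\eta x).$$

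For $\alpha\ne2$ we choose $\eta$ so that $\kappa=1$. The reduced terminal cost is $u_T(x)=c_T(\eta x)/\mu\sigma^2$. With $p=\Phi_x/\Phi$, the drift of a player is $2p$, and

$$-p_t=p_{xx}+(p^2+f(m)+U)_x,\qquad m_t=m_{xx}-2(pm)_x.\tag{2.3}$$

We assume that $U$ is smooth with bounded derivative, and put $r=\sup U'-\inf U'$. Averages against $m(\cdot,t)$ are written $\langle\cdot\rangle$, and $\bar x=\langle x\rangle$, $\bar p=\langle p\rangle$.

An *equilibrium* on an open time interval is a smooth positive solution of Eq. (2.2) such that:

- $m(\cdot,t)$ is a probability density with finite first moment, continuous in $t$ for the Wasserstein distance $W_1$;
- $m$ and $p$ are bounded on compact time intervals.

For the game on $[0,T]$, we require $W_1$-continuity on $[0,T]$. We also require $m$ and $p$ to be bounded and continuous on $\mathbb R\times[t_0,T]$ for each $t_0>0$, with $p(\cdot,T)=-u_T'$. The measure $m_0$ may have atoms.

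The *soliton* $m^e$ is the even stationary density for $U=0$. It is a multiple of $\cosh^{-2/\alpha}(x/x_\alpha)$ for some length $x_\alpha$ [3]. For $\alpha=2$ it exists only when $\kappa=\pi^2/2$, and its width is then free: $m^e(x)=\lambda/\cosh(\pi\lambda x)$ with $\lambda>0$.

### B. Results

We call an equilibrium *coherent* if it is defined for all $t\in\mathbb R$ and

$$\sup_t\Big(\|m(\cdot,t)\|_\infty+\big\langle|x-\bar x|\big\rangle\Big)<\infty .$$

**Theorem 1.** *Let $U=0$.*

*(i) If $0<\alpha\le2$, every coherent equilibrium has the form $m(x,t)=m^e(x-x_0-vt)$. In particular, for $\alpha=2$ there is none unless $\kappa=\pi^2/2$.*

*(ii) If $\alpha>2$, there are coherent equilibria, arbitrarily close to the soliton, whose density is even and exponentially decaying in $x$, and periodic but not constant in $t$.*

For the game on $[0,T]$, let $L\ge1$ and $0<\epsilon\le1$, and consider data such that

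$$\int|x-\bar x(0)|\,dm_0\le L,\qquad -\epsilon\le u_T'(y)-u_T'(x)\le L\ \ (x<y),\qquad rT\le\epsilon.\tag{2.4}$$

**Theorem 2.** *Let $0<\alpha<2$ and $L\ge1$.*

*(a) For each $\zeta>0$ there are $\ell,\epsilon>0$, depending only on $\alpha,L,\zeta$, such that every equilibrium with data (2.4) satisfies*

$$\|m(x_t+\cdot\,,t)-m^e\|_{L^1}\le\zeta\qquad(\ell\le t\le T-\ell),$$

*where $x_t$ is the median of $m(\cdot,t)$.*

*(b) There are $\epsilon,\nu,C>0$, depending only on $\alpha,L$, with the following property. If (2.4) holds and $m_0$ is supported in an interval of length $L$, every equilibrium satisfies*

$$W_1\big(m(\cdot,t),\,m^e(\cdot-\bar x(t))\big)\le C\big(e^{-\nu t}+e^{-\nu(T-t)}+r\big)\qquad(0\le t\le T).\tag{2.5}$$

Uniqueness of the equilibrium is neither assumed nor claimed. Existence for smooth data with compactly supported $m_0$ is checked in Appendix B.

## III. The mass coordinate approach

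### A. Equations of motion

Let $F(x,t)=\int_{-\infty}^xm$ be the rank of a player, and let $X(s,t)$, $0<s<1$, be its inverse. We define

$$M=m(X,t),\qquad A=\int_0^s\big(p(X,t)-\bar p\big)\,ds',\qquad B=M-A,\qquad Z=\int_0^s(\bar x-X)\,ds'.$$

When $\bar p=0$, these are $A=\int_{-\infty}^X\Gamma\Phi_x\,dx$ and $B=\int_{-\infty}^X\Phi\Gamma_x\,dx$. The function $Z$ measures the width of the group. It is nonnegative and concave, with $Z_{ss}=-1/M$ and $\max_sZ=\frac12\langle|x-\bar x|\rangle$.

We use the notation

$$w(s)=s(1-s),\qquad\gamma=\alpha-1,\qquad h(M)=\kappa M^\gamma,\qquad\mathcal L_\pm=\pm\partial_t-M^2\partial_s^2 .$$

**Lemma 1.** *The functions $A,B,Z$ are continuous up to $s=0,1$, where they vanish, and*

$$\mathcal L_-A=M^2h(M)+R,\qquad\mathcal L_+B=M^2h(M)+R,\qquad M=A+B,\tag{3.1}$$

$$\mathcal L_-Z=2A,\qquad\mathcal L_+Z=2B.\tag{3.2}$$

*Here $R=\int_0^s(U'(X)-\langle U'\rangle)\,ds'$ satisfies $|R|\le rw$.*

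*Proof.* On compact subintervals of time, interior estimates for Eq. (2.3) show in turn that $m$ and $p$ are Hölder continuous, that $p_x$ is bounded and Hölder continuous, and that $m_x,m_{xx}$ are bounded. All these bounds are uniform in $x$. Since $m$ is positive, it follows that $m^2\le C\min(F,1-F)$ and $m_x^2\le Cm$. Together with the bound on $p$ and the $W_1$-continuity, this gives the boundary behaviour.

Equation (2.3) implies the momentum balance

$$(pm)_t=\big(pm_x-mp_x-2p^2m-\kappa m^{1+\alpha}\big)_x-mU'.\tag{3.3}$$

The flux vanishes at infinity, so $\dot{\bar p}=-\langle U'\rangle$. Now integrate Eq. (3.3) up to $x$. Passing from fixed $x$ to fixed $s$ subtracts $pF_t=p(m_x-2pm)$ from the time derivative, and leaves

$$A_t=-mp_x-\kappa m^{1+\alpha}-R.$$

Since $\partial_x=M\partial_s$, we have $mp_x=M^2A_{ss}$, which gives the equation for $A$. In the same way,

$$M_t=m_{xx}-m_x^2/m-2mp_x=M^2(M_{ss}-2A_{ss}),$$

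and the equation for $B$ follows by subtraction. Integrating $X_t=-F_t/m=2p-M_s$ gives $\dot{\bar x}=2\bar p$ and $Z_t=B-A$, hence Eq. (3.2).

The bound on $R$ follows from the identity

$$\int_0^s\Big(\varphi-\int_0^1\varphi\Big)=\int_0^s\!\!\int_s^1\big(\varphi(s_1)-\varphi(s_2)\big)\,ds_2\,ds_1.\qquad\square\tag{3.4}$$

Two standard properties of $\mathcal L_\pm$ will be used repeatedly [17].

*Comparison.* Let $W$ be continuous on a closed rectangle, with $\mathcal L_+W\ge0$ inside. If $W\geq0$ at the initial time and on the lateral sides, then $W\ge0$. The same holds for $\mathcal L_-$ with the final time. No lower bound on $M$ is needed.

*Compactness.* Where $A,B,R$ are bounded and $M$ is bounded below, the Krylov–Safonov estimate gives interior Hölder bounds on $A$ and $B$, hence on the coefficient $M^2$. A sequence of solutions of Eq. (3.1) with such local bounds and with $R\to0$ therefore has a subsequence converging locally uniformly to a smooth solution with $R=0$.

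### B. Two estimates

The first estimate says that a group which has widened has positive $B$. For $t>t_0$, set

$$W=2(t-t_0)B-Z+Z(\cdot,t_0)+r(t-t_0)^2w .$$

By Lemma 1 and the concavity of $Z(\cdot,t_0)$, we have $\mathcal L_+W\ge0$. As $W$ vanishes at $t=t_0$ and at $s=0,1$, comparison gives

$$B+r(t-t_0)w\ \ge\ \frac{Z(s,t)-Z(s,t_0)}{2(t-t_0)}.\tag{3.5}$$

The same inequality holds for $A$, with time reversed.

The second estimate is of Harnack type and is proved in Appendix A.

**Lemma 2.** *Suppose that $r\le1$ and that $m\le K$ on $\mathbb R\times[t-1,t+1]$. Then $M(\cdot,t)\le C\sqrt w$. If moreover $\max Z(\cdot,t)\le N$ and $J\subset(0,1)$ is compact, then $M(\cdot,t)\ge c>0$ on $J$. Here $C$ depends only on $K,\alpha,\kappa$, and $c$ depends also on $N,J$.*

## IV. Coherent equilibria

In this section $U=0$. For a coherent equilibrium $Z$ is bounded, so letting $t_0\to-\infty$ in Eq. (3.5) gives $B\ge0$. Time reversal gives $A\ge0$. With Lemma 2, we obtain on $(0,1)\times\mathbb R$

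$$A,B\ge0,\qquad M\le C\sqrt w,\qquad\inf_{J\times\mathbb R}M>0\ \text{ for every compact }J\subset(0,1).\tag{4.1}$$

Let $G$ be the inverse of $-\partial_s^2$ on $(0,1)$ with Dirichlet conditions. Its kernel $G(s,s')=\min(s,s')-ss'$ lies between $w(s)w(s')$ and $w(s)$. Quantities associated with the soliton carry a star. Since the soliton has $p=m_x/2m$, we have

$$A_*=B_*=M_*/2,\qquad M_*=2G\,h(M_*).$$

Its exponential tails show that $M_*/w$ is bounded above and below.

### A. Rigidity for $0<\alpha<2$

**Proposition 3.** *Let $0<\alpha<2$. The only solution of Eq. (3.1) on $(0,1)\times\mathbb R$ with $R=0$ which satisfies (4.1) is $A=B=M_*/2$.*

*Proof.* Let $\overline M,\underline M$ be the supremum and infimum of $M$ over $t$, and let $\overline h,\underline h$ be those of $h(M)$. By the interior Hölder bounds, these functions are continuous on $(0,1)$.

Take $J=[\delta,1-\delta]$, with Green operator $G_J$, and let $M\ge c>0$ on $J\times\mathbb R$. The two functions

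$$B-G_J\overline h-C\sqrt\delta\qquad\text{and}\qquad G_J\underline h-B$$

are bounded subsolutions for $\mathcal L_+$, and are nonpositive on $\partial J$. For $t>t_0$ they are therefore bounded by the supersolution $C'e^{-\pi^2c^2(t-t_0)}\sin\pi s$, with $C'$ independent of $t_0$. Let $t_0\to-\infty$ and then $\delta\to0$, and argue likewise for $A$. This yields

$$G\underline h\le A,B\le G\overline h,\qquad 2G\underline h\le\underline M\le\overline M\le2G\overline h.\tag{4.2}$$

So far any $\alpha>0$ is allowed.

The lower bound gives $\underline M\ge cw$. Since $\gamma>-1$, the function $\overline h$ is then integrable, and the upper bound gives $\overline M\le Cw$. There is thus a smallest $\lambda\ge1$ such that

$$\lambda^{-1}M_*\le M\le\lambda M_*\quad\text{everywhere}.$$

We conclude by the classical argument for sublinear equations [18]. The ratio $h(M)/h(M_*)$ lies between $\lambda^{-|\gamma|}$ and $\lambda^{|\gamma|}$. By Eq. (4.2), so does $M/M_*$. Hence $\lambda\le\lambda^{|\gamma|}$, and $|\gamma|<1$ forces $\lambda=1$. Equation (4.2) now gives $A=B=M_*/2$. $\square$

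The function $M(\cdot,t)$ determines the density up to a translation, and $\dot{\bar x}=2\bar p$ is constant. This proves Theorem 1(i) for $\alpha<2$.

### B. The critical case $\alpha=2$

Equation (4.2) now reads $2\kappa G\underline M\le\underline M$ and $\overline M\le2\kappa G\overline M$. Integrating against $\sin\pi s$ shows that $2\kappa=\pi^2$ and that both inequalities are equalities. Thus

$$\underline M=\underline\lambda\sin\pi s,\qquad\overline M=\overline\lambda\sin\pi s,\qquad\underline M/2\le A,B\le\overline M/2,$$

with $0<\underline\lambda\le\overline\lambda$. It remains to exclude a drift of the width.

Choose $t_n$ with $M(\frac12,t_n)\to\overline\lambda$, and pass to a limit of the solutions shifted by $t_n$. In the limit, $a=\overline M/2-A$ and $b=\overline M/2-B$ are nonnegative, vanish at $(\frac12,0)$, and satisfy

$$\mathcal L_-a=\mathcal L_+b=\kappa M^2(\overline M-M)\ge0.$$

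By the strong maximum principle both vanish identically at $t=0$. So $M(\cdot,t_n)\to\overline M$ along a subsequence. Similarly $M\to\underline M$ along another sequence of times.

The variance of $m$ equals

$$\iint\frac{G(s,s')}{M(s)M(s')}\,ds\,ds'.$$

It is bounded by its value for $\underline M$. By dominated convergence, it approaches the variances of both solitons $\overline M$ and $\underline M$. It therefore suffices to show that the variance is constant.

For this we use the virial identity, as in [3,19]. The bound $M\ge\underline M$ gives exponential tails for $m$. Since $f$ is smooth, interior estimates give the same decay for the derivatives of $m$ and bound those of $p$, locally in time. We may thus integrate by parts. By Eq. (2.3), the energy

$$E=\int\Big[(p_x+p^2)m+\frac\kappa2m^3\Big]dx$$

is conserved. By Eqs. (2.3) and (3.3),

$$\frac{d}{dt}\langle x^2\rangle=2+4\langle xp\rangle,\qquad\frac d{dt}\langle xp\rangle=2E.$$

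The variance is a bounded polynomial in $t$, hence a constant. So $\underline\lambda=\overline\lambda$, which completes the proof of Theorem 1(i).

### C. Breathers for $\alpha>2$

The mode that makes the soliton unstable in real time becomes an oscillation in imaginary time. We continue it to a nonlinear solution by bifurcation, a method applied to constant states in [9,10].

For $v(x,\theta)$ even in $x$ and $2\pi$-periodic in $\theta$, write $\check v(x,\theta)=v(x,-\theta)$, and consider

$$\mathcal N(\omega,v)\equiv\omega v_\theta-v_{xx}+v-(v\check v)_+^\alpha\,v=0.\tag{4.3}$$

If $v>0$ solves this equation, then $\Gamma=e^tv(x,\omega t)$ and $\Phi=e^{-t}v(x,-\omega t)$ solve Eq. (2.2) with $f(m)=m^\alpha$. Dividing $\Gamma$ by the conserved mass only changes $\kappa$, and a dilation restores $\kappa=1$ because $\alpha\ne2$.

For every $\omega$, Eq. (4.3) has the solution $Q=(1+\alpha)^{1/2\alpha}\cosh^{-1/\alpha}(\alpha x)$. Put

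$$H_-=-\partial_x^2+1-Q^{2\alpha},\qquad H_+=H_--2\alpha Q^{2\alpha}.$$

We use the following classical facts [20].

- $H_-\ge0$.
- The kernel of $H_+$ is spanned by $Q'$, and $H_+\ge0$ on odd functions.
- For $\alpha>2$, the system below has a nonzero solution in $H^2(\mathbb R)^2$ for exactly one positive value $\omega=\omega_0$, and this solution is unique up to a factor:

$$H_+y=-\omega z,\qquad H_-z=\omega y.\tag{4.4}$$

For this solution,

$$\omega_0\int yz=\int zH_-z=-\int yH_+y>0,\tag{4.5}$$

since vanishing would imply $H_-z=0$, and then $y=z=0$. By uniqueness $(y,z)$ has a definite parity, and by Eq. (4.5) it is even.

Let $\mathcal X$ be the subspace of $H^1(\mathbb T;L^2)\cap L^2(\mathbb T;H^2)$ of functions even in $x$. It embeds in $C(\mathbb T;H^1)\subset L^\infty$. As $\alpha>2$, the map $\mathcal N$ is $C^2$ from $(0,\infty)\times\mathcal X$ to the even functions in $L^2$. Its derivative in $v$ at $Q$ is

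$$\mathcal T_\omega\xi=\omega\xi_\theta+H_-\xi-\alpha Q^{2\alpha}(\xi+\check\xi).$$

This is a compact perturbation of the isomorphism $\omega\partial_\theta-\partial_x^2+1$, so it is Fredholm of index zero.

On a mode $y_k\cos k\theta+z_k\sin k\theta$ with $k\geq1$, the equation $\mathcal T_\omega\xi=0$ is Eq. (4.4) with $k\omega$ in place of $\omega$. For $k=0$ it is $H_+y_0=0$, which has no nonzero even solution. The kernel of $\mathcal T_{\omega_0}$ is therefore spanned by $\xi_0=y\cos\theta+z\sin\theta$.

The operator $\mathcal T_\omega$ is symmetric for the bilinear form $[\xi,\xi']=\iint\xi\check\xi'$. Hence $[\,\cdot\,,\xi_0]$ vanishes on the range of $\mathcal T_{\omega_0}$. By Eq. (4.5),

$$[\partial_\omega\mathcal T_\omega\,\xi_0,\xi_0]=2\pi\int yz\ne0,$$

so $\partial_\omega\mathcal T_\omega\,\xi_0$ is not in that range. These are the hypotheses of the Crandall–Rabinowitz theorem on bifurcation from a simple eigenvalue [21]. It provides solutions of Eq. (4.3) with

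$$v=Q+\varepsilon\xi_0+o(\varepsilon)\ \text{ in }\mathcal X,\qquad\omega=\omega_0+o(1).$$

These solutions are classical, and tend to zero as $|x|\to\infty$ uniformly in $\theta$. Fix $x_1$ large. For small $\varepsilon$ we have $v>0$ on $|x|\le x_1$, and $(v\check v)_+^\alpha\le\frac12$ elsewhere. Equation (4.3) then rules out a negative minimum, and the strong maximum principle gives $v>0$. Comparison gives $v\le Ce^{-|x|/2}$. Harnack's inequality, periodicity and interior gradient estimates give $|v_x|\le Cv$, so $p$ is bounded. Finally,

$$v\check v=Q^2+2\varepsilon\,Qy\cos\omega t+o(\varepsilon)$$

is not constant in time. This proves Theorem 1(ii).

## V. Formation of the soliton

We now take $0<\alpha<2$ and an equilibrium on $[0,T]$ with data (2.4). Unless stated otherwise, constants depend only on $\alpha$ and $L$. Let $Z_0$ be the function $Z$ associated with $m_0$, so that $Z_0\le L$.

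### A. Bounds independent of the horizon

By Eq. (3.4), $-\epsilon w\le A(\cdot,T)\le Lw$. Comparison gives

$$A\ge-\big(\epsilon+r(T-t)\big)w\ge-2\epsilon w.$$

Put $\hat B=B+rtw$. Lemma 1, Eq. (3.5) with $t_0\to0$, and the bound on $A$ give respectively

$$\mathcal L_+\hat B\ge M^2h(M),\qquad\hat B\ge\frac{Z-Z_0}{2t},\qquad M\ge\hat B-2\epsilon w.\tag{5.1}$$

**Lemma 4.** *There is $K$ such that $\hat B\le K(1+t^{-1/2})$ for $t>0$, and $M\le K$ for $t\ge1$.*

*Proof.* Fix $t_0>0$ and put $k(t)=1+(t-t_0)^{-1/2}$, so that $-k^3/2\le k'\le0$. Let $\lambda\ge1$ be the smallest number with $M\le\lambda k$ for $t>t_0$, and let $\Lambda=2\lambda^{\max(\gamma,0)}$. We claim that

$$B-rtw<\Lambda k(1+w).$$

This holds near $t_0$ and at $s=0,1$. At a first contact point we would have $M\ge2k-\frac12\ge k$, and thus

$$\mathcal L_+[\Lambda k(1+w)]\ge\Lambda\big(2kM^2-\tfrac58k^3\big)>\Lambda kM^2\ge M^2h(M)\ge\mathcal L_+(B-rtw).$$

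This is impossible at a first contact, which proves the claim.

If $\gamma\ge0$, comparison gives $A\le(L+r(T-t)+\lambda^\gamma k)w$. Adding the two bounds yields $\lambda\le C\lambda^\gamma$, so $\lambda\le C$. Now let $t_0\to0$.

If $\gamma<0$, then $\Lambda=2$ and the bound on $\hat B$ is already proved. For $t\ge1$, Eq. (5.1) gives $B\ge-L$. Hence $h(M)\le1$ wherever $A\ge L+1$. The same contact argument, run backward in time, gives $A\le L+1+(1+r(T-t))w$ for $t\ge1$. $\square$

### B. The group cannot split

Fix a smooth concave function $\chi$ on $[0,1]$ which equals $\min(s,1-s)$ outside $(\frac13,\frac23)$. It satisfies $w\le\chi\le\min(s,1-s)$. Since $\gamma<1$, there is $\beta_0>0$ such that

$$h(M)>\beta\|\chi''\|_\infty\qquad\text{whenever }0<\beta\le\beta_0\text{ and }\beta/12\le M\le K.\tag{5.2}$$

We first show that a lower bound on $\hat B$ persists once it holds.

**Lemma 5.** *Let $0<\beta\le\beta_0$, $0\le\delta\le\frac16$ and $\epsilon\le\beta/12$. If $\hat B\ge\beta(\chi-\delta)$ on $[0,1]$ at some time $t_1\ge1$, then the same holds for $t_1\le t<T$.*

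*Proof.* For $0<\theta\le\beta/(24T)$, the function $W=\hat B-\beta(\chi-\delta)+\theta t$ is positive at $t_1$ and at $s=0,1$. At a first zero,

$$0\ge\mathcal L_+W\ge M^2\big(h(M)+\beta\chi''\big)+\theta.$$

Thus $\chi''\ne0$ there, so $\chi\ge\frac13$. Equation (5.1) then gives

$$M\ge\frac\beta6-\frac\beta{24}-\frac\beta{24}=\frac\beta{12},$$

contradicting Eq. (5.2). Let $\theta\to0$. $\square$

Next we show that such a bound must appear. If the group widens, it comes from Eq. (3.5). If the group stays narrow, it comes from the attraction.

**Lemma 6.** *For each $0<\delta\le\frac16$ there are $t_\delta,\beta_\delta>0$ such that, if $\epsilon\le\beta_\delta/12$ and $T>t_\delta+1$,*

$$\hat B\ge\beta_\delta\,\chi/2\qquad\text{on }[2\delta,1-2\delta]\times[t_\delta,T).$$

*Proof.* Put $N=L/\delta$, and let $t_\delta\ge\max(4,N/\beta_0)$ be chosen below.

*First case: $\max Z(\cdot,t_1)\ge N$ for some $t_1\in[t_\delta/2,t_\delta]$.* By concavity $Z(\cdot,t_1)\ge N\chi$. Equation (5.1) gives $\hat B(\cdot,t_1)\ge\beta(\chi-\delta)$ with $\beta=N/(2t_1)\le\beta_0$.

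*Second case: $\max Z<N$ throughout $[t_\delta/2,t_\delta]$.* Let $J=[\delta/2,1-\delta/2]$. By Lemmas 2 and 4, we have $M\ge c_1$ and $h(M)\ge c_2$ on $J$ during this interval, with $c_1,c_2>0$ independent of $t_\delta$. Also $\hat B\ge-L/t_\delta$ on all of $[0,1]$. With $q=(s-\delta/2)(1-\delta/2-s)$, comparison on $J$ gives

$$\hat B\ge\frac{c_2}2\,q-\frac L{t_\delta}-c_2\,e^{-\pi^2c_1^2(t-t_\delta/2)}\sin\pi s.$$

On $[0,1]$ we have $q_+\ge(\chi-\delta/2)/3$. Take $\beta=\min(\beta_0,c_2/6)$, and choose $t_\delta$ so large that

$$L/t_\delta+c_2e^{-\pi^2c_1^2t_\delta/2}\le\beta\delta/2.$$

Then $\hat B(\cdot,t_\delta)\ge\beta(\chi-\delta)$ on $[0,1]$.

In both cases Lemma 5 applies, with $\beta\ge\beta_\delta\equiv\min(N/(2t_\delta),c_2/6)$. Since $\chi-\delta\ge\chi/2$ on $[2\delta,1-2\delta]$, the result follows. $\square$

### C. Convergence

We claim that for each $\zeta>0$, if $\ell$ is large and $\epsilon$ is small,

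$$|A-M_*/2|+|B-M_*/2|\le\zeta\qquad\text{on }[0,1]\times[\ell,T-\ell].\tag{5.3}$$

Take any sequence of equilibria and times with $\epsilon_n\to0$, $t_n\to\infty$ and $T_n-t_n\to\infty$, and shift $t_n$ to $0$. On time intervals that exhaust $\mathbb R$ we have:

- $M\le C\sqrt w$, by Lemmas 2 and 4;
- $A,B\ge-o(1)$, by Section V A;
- $M\ge\beta_\delta\delta-o(1)$ on $[2\delta,1-2\delta]$ for each $\delta$, by Lemma 6 and Eq. (5.1).

By compactness, a subsequence converges locally uniformly to a solution with $R=0$ which satisfies (4.1). By Proposition 3 this solution is the soliton. The first two bounds make the convergence uniform up to $s=0,1$. This proves Eq. (5.3).

The rank solves $F_x=M(F,t)$ with $F(x_t,t)=\frac12$. Uniform convergence of $M$ therefore gives pointwise convergence of $m(x_t+\cdot\,,t)$ to $m^e$. Scheffé's lemma turns this into $L^1$ convergence, and Theorem 2(a) follows.

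### D. The exponential rate

Suppose now that $m_0$ is supported in an interval of length $L$. By Eq. (3.4), $Z_0\le Lw\le L\chi$.

*Control of the tails.* The soliton has unbounded support, so $Z_*(s)/s\to\infty$ as $s\to0$. Fix $\delta\le\frac16$ with $Z_*(2\delta)>4L\delta$. Since $Z=G(1/M)$, Eq. (5.3) and Fatou's lemma provide a fixed $t_1\ge t_\delta$ such that

$$Z(2\delta,t_1),\ Z(1-2\delta,t_1)\ge4L\delta$$

whenever $T\ge2t_1$ and $\epsilon$ is small.

Outside $[2\delta,1-2\delta]$, concavity gives $Z(\cdot,t_1)\ge2L\chi$, and hence $\hat B(\cdot,t_1)\ge L\chi/(2t_1)$. Inside, Lemma 6 applies. So $\hat B(\cdot,t_1)\ge\beta\chi$ on $[0,1]$ for a fixed $\beta\in(0,\beta_0]$. Lemma 5 with $\delta=0$ now gives, for small $\epsilon$,

$$cw\le M\le C\sqrt w,\qquad|A|+|B|\le C\sqrt w\qquad(t_1\le t<T-1).\tag{5.4}$$

*A weight.* Let $a=A-M_*/2$ and $b=B-M_*/2$. By Eq. (3.1),

$$|\mathcal L_-a|,\ |\mathcal L_+b|\le M^2V\,|a+b|+rw,\qquad V=|\gamma|\min(M,M_*)^{\gamma-1}\le C_1w^{\gamma-1}.\tag{5.5}$$

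We use the weight

$$\psi=\Lambda M_*+\sqrt w,\qquad-\psi''=2\Lambda M_*^\gamma+\tfrac14w^{-3/2}.$$

Fix $\theta\in(|\gamma|,1)$. Because $\gamma>-1$, we can make the following choices in order.

1. Choose $\Lambda$ so that $2C_1w^{\gamma-1/2}\le2(1-\theta)\Lambda M_*^\gamma+\frac1{16}w^{-3/2}$ on $(0,1)$.
2. Choose a compact $J\subset(0,1)$ outside which $2\Lambda C_1w^{\gamma-1}M_*\le\frac1{16}w^{-3/2}$.
3. Using Eq. (5.3), choose $\ell\ge t_1$ and $\epsilon$ so that $V\le\theta M_*^{\gamma-1}$ on $J\times[\ell,T-\ell]$.

For $\ell\le t\le T-\ell$, these inequalities add up to $-\psi''-2V\psi\ge\frac18w^{-3/2}$. We also have $-\psi''\le Cw^{-3/2}$ and $\psi\le C\sqrt w$. With Eq. (5.4), there are thus constants $\rho<1$ and $c_3>0$ such that

$$D\equiv-M^2\psi''\ge c_3\psi,\qquad2M^2V\psi\le\rho D.$$

*Comparison.* Put $\nu=c_3(1-\rho)/2$ and $\mathcal E(t)=e^{-\nu t}+e^{-\nu(T-t)}+r$. Let $\Theta$ be the smallest constant such that $|a|,|b|\le\Theta\mathcal E\psi$ for $\ell\le t\le T-\ell$. It is finite by Eq. (5.4). From Eq. (5.5) and $|\mathcal E'|\le\nu\mathcal E$,

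$$|\mathcal L_-a|,\ |\mathcal L_+b|\le(\rho\Theta+c_3^{-1})\,\mathcal ED,\qquad\mathcal L_\pm(\mathcal E\psi)\ge\frac{1+\rho}2\,\mathcal ED.$$

Comparing $\pm b$ forward from $\ell$, and $\pm a$ backward from $T-\ell$, we get

$$\Theta\le\max\Big\{Ce^{\nu\ell},\ \frac{2(\rho\Theta+c_3^{-1})}{1+\rho}\Big\}.$$

Since $\rho<1$, this gives $\Theta\le C$, that is, $|M-M_*|\le C\mathcal E\sqrt w$.

Using $X_s=1/M$ and Eq. (5.4),

$$\int_0^1|X-x_t-X_*|\,ds\le\int_0^1\min(s,1-s)\frac{|M-M_*|}{MM_*}\,ds\le C\mathcal E.$$

The left side is the $W_1$ distance to the soliton centred at $x_t$, and it also bounds $|x_t-\bar x|$. This proves Eq. (2.5) for $\ell\le t\le T-\ell$.

For the remaining times, and for $T\le2\ell$, the function $\mathcal E$ is bounded below, so it suffices to bound $Z$. For $t\le2\ell$ we use $Z\le Z_0+2t\hat B$ and Lemma 4. For later times we use $M\ge cw$, which by Lemma 5 holds up to $T$. Theorem 2 is proved.

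### E. Discussion

We can now return to the picture proposed in [3]. The first consequence concerns the strong interaction limit, where $\eta\propto g^{-1/(2-\alpha)}\to0$. It is stated in the original units.

**Corollary 7.** *Let $0<\alpha<2$. Fix $L,T,\mu,\sigma$, and smooth $U_0,c_T$ with bounded first and second derivatives. Let $m_0$ be supported in an interval of length $L\eta$. For large $g$, every equilibrium of Eq. (2.1) is within $W_1$ distance*

$$C\eta\,\big(e^{-\nu t/\tau}+e^{-\nu(T-t)/\tau}+\eta^3\big)$$

*of the soliton centred at $\bar x(t)$, and*

$$\mu\ddot{\bar x}=-U_0'(\bar x)+O(\eta),\qquad\mu\dot{\bar x}(T)=-c_T'(\bar x(T))+O(\eta).$$

*Proof.* In reduced units $u_T'=O(\eta)$, $r=O(\eta^3)$, and the horizon is $O(\eta^{-2})$. So (2.4) holds with $\epsilon=O(\eta)$, and Theorem 2(b) gives the first statement. In particular $\langle|x-\bar x|\rangle=O(\eta)$ on $[0,T]$. Insert this in the exact relations $\mu\ddot{\bar x}=-\langle U_0'\rangle$ and $\mu\dot{\bar x}(T)=-\langle c_T'\rangle$. $\square$

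For $\alpha=1$ the function $h$ is constant and $M_*=w$. The initial stage and the final profile can then be computed.

**Corollary 8.** *Let $\alpha=1$, $U=0$, $u_T=0$, and fix $m_0$ with a finite first moment. Along any family of equilibria with $T\to\infty$:*

*(i) For every $t_0$, the rank $F$ converges uniformly on $\mathbb R\times(0,t_0]$ to $\frac12+\partial_x\log Y$, where*

$$Y_t=Y_{xx},\qquad Y(x,0)=\exp\Big(\frac12\int|x-y|\,dm_0(y)\Big).$$

*(ii) The final density, centred at its median, converges in $L^1$ to $\frac12m^e(x/2)$.*

*Proof.* The functions $a=A-w/2$ and $b=B-w/2$ satisfy $\mathcal L_-a=\mathcal L_+b=0$. By Eq. (5.3) at $t=T/2$ and comparison, $a\to0$ uniformly for $t\le T/2$, and $b\to0$ uniformly for $t\ge T/2$.

Since $\bar p=0$,

$$F_t=F_{xx}-\big(F(1-F)+2a(F,t)\big)_x.$$

Duhamel's formula and Gronwall's lemma give convergence to the solution of this equation with $a=0$. That is Burgers' equation, and the Cole–Hopf transformation gives (i).

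As $A(\cdot,T)=0$, we have $M(\cdot,T)\to M_*/2$ uniformly. This gives (ii) as in Section V C. $\square$

The doubling of the width at the final time, predicted in [3] from the Gaussian ansatz, is thus exact in this setting.

The limiting drift in (i) is $1-2F$. Its average over the leftmost fraction $s$ of the players is $1-s$, or $\frac12(1-s)\,g/\mu\sigma^2$ in the original units. For two merging groups, the ansatz gives the same expression with $\sqrt{3/4\pi}\simeq0.489$ in place of $\frac12$. This rank-based drift, and its links with Burgers' equation and the attractive Bose gas, are known from the work of Le Doussal [22] and Tsai [23]. Corollary 8 adds that every equilibrium selects it.

## VI. Conclusion

On the line and without external potential, a group of players that stays together must be a soliton exactly when $\alpha\le2$. Above this threshold, the breathing modes of the Gaussian ansatz have exact counterparts of small amplitude. They solve the full game, so no player gains by leaving them, although we do not claim that they minimize any collective cost. Below the threshold, and under (2.4) with $\epsilon$ small, the group need not be assumed to stay together: every long-horizon equilibrium forms a single soliton.

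Our constants depend on the initial width in soliton units, so Corollary 7 says nothing about an initial distribution of fixed positive width as $g\to\infty$. The change of variables is also specific to one dimension. We leave open whether breathers are excluded in dimension $d\ge2$ when $\alpha d\le2$.

## Appendix A: Proof of Lemma 2

The argument is a change of measure, in the spirit of Wang's Harnack inequality [24]. Let $\mathcal V=f(m)+U$, and let $\xi$ be a Brownian motion with generator $\partial_x^2$. Since $p$ and $m$ are bounded, $\Phi$ and $\Gamma$ grow at most exponentially, and the Feynman–Kac formula applies. After a Cameron–Martin shift it reads

$$\Gamma(x+z,t)=\mathbb E\Big[e^{z\xi_1/2-z^2/4}\,\Gamma(x+\xi_1,t-1)\exp\!\int_0^1\!\mathcal V\big(x+\xi_\theta+(1-\theta)z,\,t-\theta\big)\,d\theta\Big].$$

At each of these times,

$$\mathcal V(y+z)+\mathcal V(y-z)-2\mathcal V(y)\ge-2f(K)-r|z|.$$

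The Cauchy–Schwarz inequality therefore gives

$$\Gamma(x+z,t)\,\Gamma(x-z,t)\ge e^{-z^2/2-2f(K)-r|z|}\,\Gamma(x,t)^2.$$

The same holds for $\Phi$, using $[t,t+1]$. Multiplying the two inequalities and using $m(x-z,t)\le K$, we obtain

$$m(x+z,t)\ge c\,e^{-2z^2}m(x,t)^2.\tag{A.1}$$

Integrating over $-1<z<0$ and over $0<z<1$ gives $M^2\le C\min(s,1-s)$, which is the first claim.

If $\max Z\le N$, then $\langle|x-\bar x|\rangle\le2N$. At least half of the mass lies within $4N$ of $\bar x$, so $m\ge1/(16N)$ at some point of that interval. Moreover $|X(s,t)-\bar x|\le2N/\min(s,1-s)$. The second claim now follows from Eq. (A.1).

## Appendix B: Existence of equilibria

Let $0<\alpha<2$, and take smooth data satisfying (2.4), with $m_0\in C_c^\infty$. For $\kappa\in[0,1]$ and $\tilde m\in C_0(\mathbb R\times[0,T])$, solve the linear equation for $\Phi$ with potential $f(|\tilde m|)+U$. Then solve the Fokker–Planck equation for $m$.

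Let $\Phi^0$ be the solution for $\kappa=0$. By the Feynman–Kac formula, $\partial_x\log\Phi^0$ is bounded and $1\le\Phi/\Phi^0\le C$. This quotient solves an equation with bounded coefficients, so $p$ is bounded in terms of $\|\tilde m\|_\infty$. The density $m$ is then Hölder continuous with Gaussian tails. Thus $(\kappa,\tilde m)\mapsto m$ is continuous and compact, and it is constant at $\kappa=0$.

Fixed points are equilibria. The barriers of Lemma 4, with $k$ replaced by a constant, give $B\le C(1+\|m\|_\infty^{\max(\gamma,0)})$ on $(0,T)$. For $\gamma\ge0$ they give the same bound for $A$. For $\gamma<0$, the inequality $M^{1+\alpha}\le M^2+A+B$ gives $\mathcal L_-(A-w)\le A+C$, hence $A\le C(T)$. In both cases $\|m\|_\infty$ is bounded uniformly in $\kappa$, and the Leray–Schauder theorem yields an equilibrium for $\kappa=1$.
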